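# Continuous Singularities in the Paramagnetic Phase of the Bethe Lattice Spin Glass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\pm J$ Ising model in a uniform field on the Bethe lattice with coordination number $c\ge3$. Numerical results in Obuchi's thesis suggested that the Lee–Yang zeros touch a real interval only where the de Almeida–Thouless instability is present, and that symmetric couplings give no Griffiths singularity. We show that neither suggestion holds as an exact statement.

Below the critical temperature $T_c$ of the pure ferromagnet, the zeros, collected over all samples and depths, accumulate on the real axis exactly in $[-H_G,H_G]$. Here $H_G$ is the critical field of the pure antiferromagnet. This interval always contains fields with finite spin-glass susceptibility.

For symmetric couplings and temperatures between the spin-glass temperature and $T_c$, the magnetization of a site is almost surely smooth but nowhere analytic on the interval. In the same range, the averaged magnetization has a Griffiths singularity at zero field, and we find the exact order of divergence of its Taylor series. This singularity carries over to regular random graphs with $c\ge18$, in part of the temperature range.

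Finally, for $T<T_c$ and almost every bond concentration below the percolation threshold, the quenched free energy itself is nowhere analytic on $[-H_G,H_G]$.

# 1 Introduction

## 1.1 Zeros and the spin-glass phase

At an ordinary phase transition, the zeros of the partition function approach the real axis at an isolated point [3]. Chapter 5 of Obuchi's thesis [1], based on joint work with Matsuda, Müller, Nishimori and Scardicchio [2], reports a different behavior for the $\pm J$ model on the Bethe lattice. Population dynamics shows zeros touching a whole interval of real fields. The thesis draws two conclusions:

1. These continuous singularities correspond to the de Almeida–Thouless (AT) instability, that is, to the divergence of the spin-glass susceptibility $\chi_{SG}$. They therefore identify the phase with broken replica symmetry.
2. For symmetric couplings the Griffiths singularity appears to be absent.

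It is natural to try to make these observations exact. We show that rare arrangements of the couplings prevent this, and we determine the region that they affect.

## 1.2 Earlier studies

Griffiths [4] proved that the diluted ferromagnet is singular at zero field inside its paramagnetic phase. Laumann, Scardicchio and Sondhi [5] analyzed this effect on the Bethe lattice. In a ferromagnet the zeros lie on one line, so their contributions cannot cancel. A spin glass has no such constraint, and accumulation of zeros alone does not imply a singularity. The evidence for Griffiths singularities in the two- and three-dimensional $\pm J$ models given in [6] is numerical.

On a tree, the symmetric $\pm J$ model is gauge equivalent to a ferromagnet in random fields $\pm H$. Bruinsma [7] argued heuristically for Griffiths-type singularities in that model. Bleher, Ruiz and Zagrebnov [8] studied its Gibbs states rigorously by comparison with nonrandom models. Recent zero-freeness results for sparse random graphs [12] concern complex temperature. We know of no earlier proof of the singularities established here.

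Several of our tools are borrowed. Lemma 1 is a version of the contraction estimate of Sinclair, Srivastava and Thurley [9]. Extending a real contraction to complex fields, and producing zeros by Montel's theorem, follow Peters and Regts [10]; see [11] for the antiferromagnet. Section 6 uses the argument behind Bernstein's theorem on separately analytic functions [14].

## 1.3 Overview

Section 2 defines the model and states the results. Section 3 locates the zeros. Sections 4–6 prove the three singularity results, each of which needs its own argument against cancellation. Two technical calculations are placed in the appendices.

# 2 Model and results

## 2.1 Model

Put $d=c-1\ge2$ and $t=\tanh\beta$, where $\beta=1/T$. We measure fields in units of temperature, so the Boltzmann factor is
$$\exp\Big(\beta\sum_{\langle v,w\rangle}J_{vw}S_vS_w+H\sum_vS_v\Big).$$
The couplings are independent, equal to $+1$ with probability $p$ and to $-1$ otherwise. The configurational average is $[\cdots]_J$.

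The Cayley tree of depth $L$ consists of the sites within distance $L$ of the origin $0$. As in [1], the spins at distance $L+1$ are fixed to $+1$. The partition function is $Z_L=Z_L^++Z_L^-$, where $Z_L^\pm$ is the part with $S_0=\pm1$.

Write $J_w$ for the coupling between $w$ and its parent, and $|w|$ for the distance to the origin. The cavity fields and biases satisfy
$$h_v=H+\sum_{w\text{ child of }v}u_w,\qquad u_w=J_w\varphi(h_w),\qquad \varphi(h)=\tanh^{-1}(t\tanh h),\tag{1}$$
with $u_w=\beta J_w$ on the boundary. We have $\langle S_0\rangle=\tanh h_0$ and
$$Z_L=2\cosh h_0\prod_{1\le|v|\le L}\frac{2\cosh\beta\,\cosh h_v}{\cosh\varphi(h_v)}.\tag{2}$$

A *branch* is the subtree formed by a site $v\ne0$ and its descendants. For complex $H$ we use the meromorphic functions $R_v=e^{2h_v}$ and $X_w=e^{2u_w}$, for which eq. (1) reads
$$R_v=e^{2H}\prod_wX_w,\qquad X_w=g(R_w)^{J_w},\qquad g(R)=\frac{bR+1}{R+b},\quad b=e^{2\beta}.\tag{3}$$
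We also need the identities
$$\varphi'(h)=\frac{\sinh2\beta}{\cosh2\beta+\cosh2h}=\frac{\cosh2\beta-\cosh2\varphi(h)}{\sinh2\beta}.\tag{4}$$
In particular $0<\varphi'\le t$ on the real axis.

The temperatures $T_c$ and $T_{SG}$ are given by $dt=1$ and $dt^2=1$. **We assume $dt>1$, that is $T<T_c$, throughout.**

Let $h_*$ be the unique real solution of $h=H-d\varphi(h)$, and put
$$\kappa(H)=d\varphi'(h_*).$$
This function is even and decreases strictly from $dt$ to $0$ as $|H|$ grows. The critical field $H_G>0$ of the antiferromagnet is defined by $\kappa(H_G)=1$. Explicitly,
$$H_G=h_G+d\varphi(h_G),\qquad \cosh2h_G=d\sinh2\beta-\cosh2\beta .$$

## 2.2 Results

Let $\mathcal Z$ be the closure of the set of zeros of $Z_L(H)$, taken over all depths and samples. For $0<p<1$ it is the closure of the union of the supports of the averaged zero distributions. The spin-glass susceptibility is $\chi_{SG}=\sum_v(\partial\langle S_0\rangle/\partial H_v)^2$, where $H_v$ is the field at $v$.

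**Theorem 1.** *For every $T<T_c$, we have $\mathcal Z\cap\mathbb R=[-H_G,H_G]$. On the other hand, $\chi_{SG}$ is bounded, uniformly in the depth and the sample, at every $H$ with $t\kappa(H)<1$.*

Thus, at every $T<T_c$, the zeros touch an interval of fields that has no AT instability. For $c=3$ and $T=1.43$, the numerical zeros in [1] stay away from the real axis. The set $\mathcal Z$ covers $|2H|\le2H_G\approx2.33$ at this temperature.

The next theorem concerns typical samples. Analytic always means real analytic at a real point.

**Theorem 2.** *Let $p=1/2$ and $T_{SG}<T<T_c$. Almost surely, $\langle S_0\rangle$ converges as $L\to\infty$ to a $C^\infty$ function $m_0(H)$. Moreover:*

*(a) Almost surely, $m_0$ is analytic for $|H|>H_G$ and at no point of $[-H_G,H_G]$.*

*(b) The overlap $q(H_1,H_2)=[m_0(H_1)m_0(H_2)]_J$ is $C^\infty$, but is not analytic at $(H,H)$ for any $|H|\le H_G$.*

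*(c) Almost surely, every disc centered in $[-H_G,H_G]$ contains a zero of $Z_LZ_L^+Z_L^-$ for all large $L$.*

As in [1], the averaged magnetization $m(H)=[m_0(H)]_J$ determines the free energy of the Bethe lattice by integration in $H$.

**Theorem 3.** *Let $p=1/2$ and $T_{SG}<T<T_c$, and put*
$$\gamma=\frac{\log(dt)}{\log d}\in\Big(0,\frac12\Big).$$
*The function $m$ is $C^\infty$. There is a constant $C$ such that, for every odd $k$, its Taylor coefficient $\mu_k$ at $H=0$ satisfies*
$$C^{-k}k^{\gamma k}\le(-1)^{(k-1)/2}\mu_k\le C^kk^{\gamma k}.\tag{5}$$
*In particular, the free energy is not analytic at $H=0$.*

*If also $4\beta\sqrt d<1$, the partition function $Z_N$ of the $c$-regular random graph on $N$ sites satisfies*
$$\frac1N\Big[\log\frac{Z_N(H)}{Z_N(0)}\Big]\to\int_0^Hm,$$
*where the average includes the graph. This condition is compatible with $T<T_c$ for $c\ge18$.*

The number $1/\gamma$ is the exponent that Müller-Hartmann and Zittartz [13] found for the ferromagnet on a Cayley tree.

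For the last result, keep each bond independently with probability $\rho<1/d$. The cluster $\mathcal C$ of the origin is then finite. Up to the factor $-\beta$, the free energy per site is
$$F_\rho(H)=\Big[\frac{\log Z_{\mathcal C}(H)}{|\mathcal C|}\Big].$$

**Theorem 4.** *Let $T<T_c$ and $0<p<1$. For every $\rho<1/d$, the function $F_\rho$ is $C^\infty$, and it is analytic for $|H|>H_G$. For all $\rho\in(0,1/d)$ outside a set of Hausdorff dimension zero, it is analytic at no point of $[-H_G,H_G]$.*

# 3 Location of the zeros

In this section we prove Theorem 1. We first show that no sample amplifies a perturbation faster than the antiferromagnet at its fixed point.

## 3.1 The stable side

**Lemma 1.** *For real $H\ne0$ there is an even continuous function $W>0$ on $[-\beta,\beta]$ such that*
$$\varphi'(h)\sum_{i=1}^dW(u_i)\le\kappa(H)\,W(\varphi(h))\tag{6}$$
*whenever $u_i\in[-\beta,\beta]$ and $h=H+\sum_iu_i$.*

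*Proof.* Put $u_*=\varphi(h_*)$ and
$$W(u)=\frac{\cosh2\beta-\cosh2u}{\sinh2\beta}+\lambda,\qquad\lambda=\frac{\sinh2u_*}{\kappa\sinh2h_*}>0.$$
By eq. (4), inequality (6) says that
$$\sum_iW(u_i)-\kappa-\kappa\lambda\,\frac{\cosh2\beta+\cosh2(H+\sum_iu_i)}{\sinh2\beta}\le0.$$
The left side is concave in $(u_1,\dots,u_d)$. At $u_1=\dots=u_d=-u_*$ its gradient vanishes, by the choice of $\lambda$. Its value there is $(\varphi'(h_*)+\lambda)(d-\kappa/\varphi'(h_*))=0$. ∎

Let $\Pi_v$ be the product of $\varphi'(h_w)$ over the sites $w\neq0$ on the path from $0$ to $v$. Then
$$|\partial\langle S_0\rangle/\partial H_v|\le\Pi_v\le t^{|v|}.$$
Iterating (6) gives $\sum_{|v|=n}\Pi_v\le C\kappa^n$. For $H=0$ this is immediate, since $\kappa=dt$. Hence $\chi_{SG}\le C\sum_n(t\kappa)^n$, which proves the second part of Theorem 1.

Now let $|H_0|>H_G$, so that $\kappa(H_0)<1$. For small $\epsilon$ and complex $H$ with $|H-H_0|\le\epsilon^2$, we claim that every bias is holomorphic and obeys
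$$|u_v(H)-u_v(H_0)|\le\epsilon\,W(u_v(H_0)).\tag{7}$$
This is trivial on the boundary. If it holds for the children of $v$, Taylor's formula and (6) bound the left side by $\kappa\epsilon W(u_v(H_0))+C\epsilon^2$. This proves (7) for small $\epsilon$.

All fields thus stay within $O(\epsilon)$ of the real axis, and eq. (2) gives $Z_L\ne0$. Therefore $H_0\notin\mathcal Z$. The argument also allows missing bonds, which have $u=0$.

## 3.2 Unbounded response on the unstable side

Fix $|H_0|<H_G$. To a branch we attach the pair $(h,s)$ formed by its cavity field and the derivative $s=\partial h/\partial H$, both taken at $H_0$. Joining $d$ branches by antiferromagnetic bonds acts on these pairs as
$$(h_i,s_i)_{i\le d}\mapsto\Big(H_0-\sum_i\varphi(h_i),\ 1-\sum_i\varphi'(h_i)s_i\Big).\tag{8}$$

**Lemma 2.** *If a closed set $K\subset\mathbb R^2$ is stable under (8) and contains a point with $h\neq h_*$, then $K$ is unbounded.*

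*Proof.* Suppose that $K$ is compact.

*The first coordinates fill a neighborhood of $h_*$.* The map $A(h)=H_0-d\varphi(h)$ is decreasing, and $A'(h_*)=-\kappa<-1$. Let $x\ne h_*$ be a first coordinate in $K$. For a small $\delta>0$ and every $\ell$, the points $A^{2\ell}(x)$ and $A^{2\ell}(A(x))$ lie on opposite sides of $(h_*-\delta,h_*+\delta)$.

Apply (8) on a tree of depth $2\ell$, and change its leaves one at a time from $x$ to $A(x)$. Each change moves the output by at most $t^{2\ell}|x-A(x)|$. Letting $\ell\to\infty$ shows that every point of $[h_*-\delta,h_*+\delta]$ is a first coordinate in $K$.

*Near $h_*$, the set $K$ is a graph.* If $(h_*,s)\in K$, then $(h_*,1-\kappa s)\in K$. These iterates are bounded only if $s=1/(1+\kappa)$.

Given $h_1$ near $h_*$, choose $h_2$ near $h_*$ with $\varphi(h_1)+\varphi(h_2)=2\varphi(h_*)$. Take $h_i=h_*$ for $i>2$, and fix $s_i$ with $(h_i,s_i)\in K$ for $i\ge2$. The output of (8) has first coordinate $h_*$, so its second coordinate is $1/(1+\kappa)$. This determines $s_1$. Hence $s=s(h)$ near $h_*$, and this function is continuous because $K$ is compact.

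*No such graph exists.* Define $\omega$ by $\omega(\varphi(h))=\varphi'(h)s(h)$. For all $u_i$ near $\varphi(h_*)$, stability gives
$$s\Big(H_0-\sum_iu_i\Big)=1-\sum_i\omega(u_i).$$
So $\omega(u_1)+\omega(u_2)$ depends only on $u_1+u_2$. By continuity $\omega(u)=a_1u+a_0$, and then $s(h)=1-a_1(H_0-h)-da_0$. The definition of $\omega$ becomes
$$\varphi'(h)\big(1-a_1(H_0-h)-da_0\big)=a_1\varphi(h)+a_0.$$
By analyticity this holds for all real $h$. The limits $h\to\pm\infty$ give $\pm a_1\beta+a_0=0$. Thus $a_0=a_1=0$ and $\varphi'\equiv0$, a contradiction. ∎

## 3.3 From unbounded response to zeros

We use Montel's theorem in the following form.

**(M)** *Suppose that a family of meromorphic functions on a disc about $H_0$ avoids three holomorphic functions whose values at $H_0$ are distinct. If the values of the family at $H_0$ are bounded, so are its derivatives at $H_0$.*

To see this, shrink the disc and send the three functions to $0,1,\infty$ by a Möbius map depending on $H$. The same proof applies to a sequence whose three avoided functions converge uniformly to such a triple.

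For real $H$ we have $|h|\le|H|+d\beta$, so $\varphi'(h)$ is bounded below. A bound on $X'(H_0)$ or $R'(H_0)$ therefore bounds $s$.

Let $0<H_0<H_G$, and suppose that a disc about $H_0$ misses $\mathcal Z$. The field of a purely ferromagnetic branch converges at $H_0$ to the positive solution $h_+$ of $h=H_0+d\varphi(h)$. Concavity gives $d\varphi'(h_+)<1$. The convergence therefore extends uniformly to a small complex disc. Write $Y_L\to Y$ for the corresponding function $g(R)$. We have $Y(H_0)>1$.

Attach to the origin one arbitrary branch and $d$ ferromagnetic ones. Choose the signs of the $d$ attaching bonds freely. Since $Z_L=(1+R_0)Z_L^-$ has no zero in the disc, the function $X$ of the arbitrary branch avoids
$$-e^{-2H}Y_L^{-j},\qquad j=d,\ d-2,\ d-4.$$
By (M), the derivatives $s$ are bounded over all branches of all depths.

Let $K$ be the set of limits of sequences $(h_L,s_L)$, where the $L$th term comes from a branch of depth $L$. This set is compact and stable under (8). It contains a point with $h=h_+>h_*$, which contradicts Lemma 2.

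Hence $(0,H_G)\subset\mathcal Z$. Reversing all free spins and all boundary bonds sends $H$ to $-H$, and $\mathcal Z$ is closed. This completes the proof of Theorem 1. ∎

# 4 The Griffiths singularity at zero field

In this section and the next, $p=1/2$ and $dt^2<1<dt$.

## 4.1 The thermodynamic limit

Consider boundary biases $u_w=J_wb_w$, where $|b_w|\le\beta$ and the $b_w$ are independent of the couplings of the tree, boundary bonds included. For two such boundary conditions, the differences $u_w-u_w'$ of sibling sites are orthogonal, because each carries its own independent sign. Hence
$$[(h_0-h_0')^2]_J\le C(dt^2)^L.\tag{9}$$
Adding a generation only changes the $b_w$. So the cavity fields converge, the limits satisfy eq. (1), and the fixed and free boundary conditions have the same limit.

**Lemma 3.** *For the fixed or the free boundary condition, let $a_k$ be the $k$th Taylor coefficient, at a real $H$, of a cavity field or of $\langle S_0\rangle$. Then*
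$$\|a_k\|_r\le C^k(rk)^{\gamma k}\qquad(k\ge1,\ r\ge2),$$
*where $\|\cdot\|_r=[|\cdot|^r]_J^{1/r}$ and $C$ does not depend on $L$ or $H$.*

The proof is given in appendix A.

Let $\Delta_L$ be the change of one of these functions from depth $L$ to depth $L+1$. On a bounded interval, the Sobolev norms satisfy
$$\|\Delta_L\|_{W^{k,2}}^2\le C_k\|\Delta_L\|_{L^2}\|\Delta_L\|_{W^{2k,2}}.$$
By (9) and Lemma 3, the average of the right side decays geometrically in $L$. All derivatives therefore converge locally uniformly, almost surely and in mean square. This proves that $m_0$, $m$ and $q$ are $C^\infty$, and it gives the upper bound in (5).

## 4.2 Divergence of the Taylor series

Take the free boundary condition. Let $\epsilon_v$ be the product of the couplings on the path from $0$ to $v$. Then $\epsilon_0=1$, and the other $\epsilon_v$ are independent uniform signs. The gauge transformation $S_v\to\epsilon_vS_v$ gives a ferromagnet in the fields $\epsilon_vH$.

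Put this ferromagnet in imaginary fields $i\theta_v$, and write $\tanh h_v=i\eta_v$. With $x\oplus y=(x+y)/(1-xy)$, eq. (1) becomes
$$\eta_v=\tan\theta_v\oplus\bigoplus_{w\text{ child of }v}t\eta_w .$$

Write $\succeq$ for coefficientwise comparison of power series in the $\theta_v$. The series of $\tan$ and of $\oplus$ have nonnegative coefficients. Also $t\tan x\succeq\tan(tx)$ and $\tan x\oplus\tan y=\tan(x+y)$. Induction from the leaves gives
$$\eta_0\succeq\tan\Big(\sum_vt^{|v|}\theta_v\Big).$$

Now substitute $\theta_v=\epsilon_v\theta$. Every monomial in the $\epsilon_v$ has average $0$ or $1$, so averaging preserves the comparison. For odd $k$, the coefficient of $x^k$ in $\tan x$ is at least $(2/\pi)^k$. Letting $L\to\infty$, we obtain
$$(-1)^{(k-1)/2}\mu_k\ge\Big(\frac2\pi\Big)^k\Big[\Big(1+\sum_{v\ne0}t^{|v|}\epsilon_v\Big)^k\Big]_J .$$

Choose $\ell$ with $k<d^\ell\le dk$, and a set $V$ of $d^\ell$ sites at distance $\ell$. Dropping nonnegative terms, we bound the last average from below by
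$$\Big[\Big(t^\ell\sum_{v\in V}\epsilon_v\Big)^{k-1}\Big]_J\ge2^{-d^\ell}(dt)^{\ell(k-1)}\ge2^{-dk}k^{\gamma(k-1)}.$$
The first inequality keeps only the event that all signs in $V$ are positive, which is allowed because $k-1$ is even.

This proves (5). The statement on regular random graphs is proved in appendix B. ∎

# 5 Continuous singularities of a typical sample

The positivity used above is lost when $H\ne0$. Here we exclude cancellations by using the independence of the branches.

Fix $0<|H_0|<H_G$. The symbols $h$, $u$, $R$ and $X$ now denote the limiting random functions of an infinite branch.

## 5.1 Absence of atoms

The variables $h(H_0)$ and $u(H_0)$ have no atoms. To see this, let $Q$ be the sum of the squared atom weights of a variable. Averaging over $J$ does not increase $Q$, and neither does convolution. So at $H_0$,
$$Q(u)\le Q(h)\le Q(u_1+u_2)\le Q(u).$$
If $Q(u)>0$, equality in the last step forces $u$ to be constant. Indeed, it is the equality case of the triangle inequality in $\ell^2$, and distinct translates of a nonzero $\ell^2$ function are not proportional.

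By symmetry the constant is $0$. Then $h=H_0$ and $|u|=|\varphi(H_0)|\neq0$, a contradiction.

## 5.2 A zero–one law

**Lemma 4.** *If $m_0$ is analytic at $H_0$ with positive probability, then $u$ and $h$ are almost surely analytic at $H_0$.*

*Proof.* Let $\epsilon>0$. By Lévy's zero–one law, we can fix the couplings within some distance $\ell$ so that $R_0$ is analytic at $H_0$ with conditional probability above $1-\epsilon$.

Take a site $v$ at distance $\ell$. Let $u,u',\tilde u,\tilde u'$ be independent copies of the bias. Give the first child of $v$ the bias $u$ or $u'$, and the second child $\tilde u$ or $\tilde u'$. Keep everything else common. This produces four versions $R^{11},R^{21},R^{12},R^{22}$ of $R_v$, and eq. (3) gives
$$\frac{(R^{11}-R^{21})(R^{22}-R^{12})}{(R^{11}-R^{12})(R^{22}-R^{21})}=\frac{\sinh^2(u-u')}{\sinh^2(\tilde u-\tilde u')}.\tag{10}$$

For each $H$, the value $R_0$ is a Möbius function of $R_v$. So (10) is also the cross-ratio of the four versions of $R_0$. These are all analytic at $H_0$ with probability above $1-4\epsilon$.

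The right side of (10) does not depend on the conditioning. By section 5.1 it is finite and nonzero at $H_0$. Since $\epsilon$ is arbitrary, $\sinh(u-u')/\sinh(\tilde u-\tilde u')$ is almost surely analytic at $H_0$.

The same holds with $-u'$ in place of $u'$. Adding the two functions shows that
$$\frac{\sinh u\,\cosh u'}{\sinh(\tilde u-\tilde u')}$$
is analytic. Replacing $u$ or $u'$ by a further copy and dividing, we find that
$$A=\frac{\sinh u}{\sinh u'},\qquad B=\frac{\cosh u}{\cosh u'}$$
are almost surely analytic at $H_0$.

Finally, $\sinh^2u'=(1-B^2)/(B^2-A^2)$. At $H_0$ we have $|u|\ne|u'|$ and $u'\ne0$ almost surely. The denominator is therefore nonzero, and $u'$ is analytic. So is $h$, because $\varphi'>0$. ∎

## 5.3 Propagation of a rare singularity

Suppose, for a contradiction, that $h$ is almost surely analytic at $H_0$.

Let $\mathbb H$ be the closed right half-plane together with $\infty$. Both $g$ and $1/g$ map $\mathbb H$ onto the disc with diameter $[1/b,b]$. We can thus choose $0<\eta<\pi/4$ so that the maps
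$$R\mapsto e^{2\chi}g(R)^{\pm1},\qquad|\mathrm{Im}\,\chi|\le d\eta,\tag{11}$$
send $\mathbb H$ into itself.

Let $D$ be a disc about $H_0$ of radius at most $\eta$. Call a branch *tame* if $h$ and $\varphi(h)$ extend holomorphically to $D$, with imaginary parts at most $\eta$ in modulus. The probability $\pi_0$ of being tame tends to $1$ as $D$ shrinks. Fix $D$ so that
$$d\,\pi_0^{\,d-1}>1.\tag{12}$$

Let $\mathcal M$ be the event that $R$ extends meromorphically to $D$. Let $\mathcal A$ be the family of holomorphic maps $a$ from $D$ to the open left half-plane with $a(H_0)\in[-b,-1/b]$. This family is compact under locally uniform convergence. For $a\in\mathcal A$, put
$$P(a)=\mathrm{Prob}\big(\mathcal M,\ \text{and }R(H)=a(H)\text{ for some }H\in D\big).$$

**Lemma 5.** *Under the above assumption, $\inf_{a\in\mathcal A}P(a)>0$.*

*Proof.* Let $K$ be the support of the law of $(h(H_0),h'(H_0))$ restricted to $\mathcal M$. If all children of a site satisfy $\mathcal M$, so does the site. Hence $K$ is stable under (8). By section 5.1 it contains a point with $h\ne h_*$. Lemma 2 shows that $K$ is unbounded.

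Suppose that $P(a)=0$. Let the children $2,\dots,d$ be tame. By Fubini's theorem, for almost every such choice, $X_1$ avoids
$$a\,e^{-2H}/(X_2\cdots X_d)$$
almost surely on the event that the first child satisfies $\mathcal M$. The value of this holomorphic function at $H_0$ has no atoms. We can therefore select three such functions with distinct values at $H_0$. Then (M) shows that $K$ is bounded, a contradiction.

Thus $P(a)>0$ for every $a$. We always have $R\not\equiv a$, since $R(H_0)>0>a(H_0)$. By Hurwitz's theorem and Fatou's lemma, $P$ is lower semicontinuous. Compactness of $\mathcal A$ finishes the proof. ∎

Take a site $v$ lying $n\ge1$ generations below the root of a branch. There are $(d-1)n$ side branches along the path to $v$. Suppose that all of them are tame.

The function $R$ of the root is then $M_H(R_v)$, where $M_H$ is a composition of maps of the form (11). It depends holomorphically on $H\in D$. Put $a(H)=M_H^{-1}(-1)$. This function avoids $\mathbb H$. Also $a(H_0)\in[-b,-1/b]$, because $g$ is negative only on that interval. Hence $a\in\mathcal A$, and $a$ is independent of $R_v$.

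Let $E_v$ be the event that the side branches are tame, and that $R_v$ is meromorphic on $D$ and meets $a$ at some $H_1\in D$. Then
$$\mathrm{Prob}(E_v)\ge\pi_0^{(d-1)n}\inf P .$$

On $E_v$ the root has $R(H_1)=-1$. Since the maps (11) preserve $\mathbb H$, every site on the path has $R(H_1)\notin\mathbb H$. No site on the path is therefore tame.

It follows that the $d^n$ events $E_v$ are disjoint: where two paths separate, each enters a side branch of the other. Thus
$$1\ge\big(d\,\pi_0^{\,d-1}\big)^n\inf P\qquad\text{for all }n,$$
which contradicts (12) and Lemma 5.

## 5.4 Proof of Theorem 2

By Lemma 4 and section 5.3, $m_0$ is almost surely not analytic at $H_0$. Apply this to a countable dense set of $H_0$. The points of analyticity form an open set, so none lies in $[-H_G,H_G]$. Analyticity outside this interval follows from (7) and Vitali's theorem. This proves (a).

Suppose that $q$ is analytic at $(H_0,H_0)$. On an interval $I$ about $H_0$ we then have
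$$[m_0^{(k)}(H)^2]_J=\partial_1^k\partial_2^kq(H,H)\le(C^{k+1}k!)^2.$$
Hence $\sum_k(2C)^{-2k}(k!)^{-2}\int_I|m_0^{(k)}|^2$ is almost surely finite. This makes $m_0$ analytic at $H_0$, so (a) implies (b).

Suppose that $Z_LZ_L^+Z_L^-$ has no zero in a disc, for infinitely many $L$. Along those $L$, the function $R_0=Z_L^+/Z_L^-$ avoids $0$, $-1$ and $\infty$. By Montel's theorem its limit on the real axis extends meromorphically to the disc. So $m_0$ is analytic at the center, and (a) implies (c). ∎

# 6 Continuous singularities of the free energy

We now prove Theorem 4. Here the bond concentration serves to separate clusters of different sizes.

## 6.1 Zeros of finite clusters

The zeros of finite clusters accumulate at every $H_0$ with $0<|H_0|<H_G$. Suppose instead that a disc about $H_0$ contains none.

Consider all finite rooted trees with free boundary and at most $d$ children per site. We may leave the root as it is, or attach one more leaf to it with either sign. Each result is a possible cluster. So $R$ avoids the three functions $-1$ and $-g(e^{2H})^{\pm1}$.

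By (M), the closure of the set of pairs $(h,s)$ of these trees is compact. It is stable under (8), and it contains the pair $(H_0,1)$ of a single site. Since $H_0\neq h_*$, this contradicts Lemma 2.

## 6.2 Separation of the cluster sizes

A cluster with $n$ sites has $n-1$ bonds and $(d-1)n+2$ boundary bonds. With $y=\rho(1-\rho)^{d-1}$, we therefore have
$$F_\rho(H)=(1-\rho)^{d+1}G(y,H),\qquad G(y,H)=\sum_{n\ge1}y^{n-1}A_n(H),$$
where
$$A_n(H)=\frac1n\sum_{\mathcal C\ni0,\ |\mathcal C|=n}[\log Z_{\mathcal C}(H)]_J .$$

The map $\rho\mapsto y$ is a diffeomorphism from $(0,1/d)$ onto an interval $(0,y_c)$. At $\rho=1/d$ the probabilities of the finite clusters sum to at most $1$. So the series for $G$ converges uniformly for complex $|y|\le y_c$ and bounded real $H$.

For $\rho<1/d$ the cluster size has an exponential tail. The $k$th derivative of $\log Z_{\mathcal C}$ is a cumulant, and is $O(|\mathcal C|^k)$. Hence $F_\rho$ is $C^\infty$. Its analyticity for $|H|>H_G$ follows from eqs. (2) and (7).

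Fix a closed interval $I\subset(-H_G,H_G)\setminus\{0\}$. Let $c_k(y)$ be the Chebyshev coefficients of $G(y,\cdot)$ on $I$. They are holomorphic and uniformly bounded for $|y|<y_c$. For $B<\infty$ and $\sigma>0$, define the relatively closed set
$$E=\{y\in(0,y_c):|c_k(y)|\le Be^{-\sigma k}\text{ for all }k\}.$$

We claim that $E$ has logarithmic capacity zero. Otherwise it has a compact subset of positive capacity. The two-constants theorem [15] then gives $y_0,\sigma'>0$ and $B'<\infty$ such that
$$|c_k(y)|\le B'e^{-\sigma'k}\qquad(|y|\le y_0,\ k\ge0).$$
By Cauchy's estimate, the Chebyshev coefficients of $A_n$ are at most $B'y_0^{1-n}e^{-\sigma'k}$. So all the $A_n$ extend holomorphically to one ellipse about $I$, which does not depend on $n$.

However, $A_n'$ is a finite sum of the functions $Z_{\mathcal C}'/Z_{\mathcal C}$ with positive weights. Every zero of a cluster of size $n$ is thus a pole of $A_n'$ with positive residue. No cluster can then have a zero in the ellipse, which contradicts section 6.1. This proves the claim.

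If $F_\rho$ is analytic at some point of $[-H_G,H_G]$, it is analytic on an interval $I$ as above with rational endpoints. Its Chebyshev coefficients then decay geometrically, so $y$ lies in one of countably many sets $E$. Sets of capacity zero have Hausdorff dimension zero, and Theorem 4 follows. ∎

# 7 Conclusion

The main results are the following:

1. For $T<T_c$, the zeros of all samples touch the real axis exactly in $[-H_G,H_G]$, which extends beyond the region of the AT instability.
2. For $p=1/2$ and $T_{SG}<T<T_c$, the local magnetization and the two-field overlap are singular at every point of this interval.
3. In the same range, the free energy has a Griffiths singularity at $H=0$, with the exponent $\gamma$ of eq. (5).
4. For $T<T_c$ and almost every subcritical bond concentration, the free energy is singular on the whole interval.

Continuous singularities alone therefore do not signal replica symmetry breaking. These results do not conflict with the numerical data of [1, 2], since the arrangements of couplings that we use are very rare. An exact characterization of the AT line through the zeros would have to involve the size of their density near the axis.

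Two points remain open for the undiluted model. We have not shown that the limiting density of zeros is positive near each point of $[-H_G,H_G]$. Nor have we shown that the averaged free energy is singular at nonzero fields.

# Appendix A. Proof of Lemma 3

We use Latała's estimate [16, Corollary 2]. For independent, identically distributed symmetric variables and $r\ge2$,
$$\Big\|\sum_{i\le n}\xi_i\Big\|_r\le C\sup\Big\{\frac rs\Big(\frac nr\Big)^{1/s}\|\xi_1\|_s:\ \max(2,r/n)\le s\le r\Big\},$$
with a universal constant $C$.

Suppose that $\|\xi_1\|_s\le Bs^\sigma$ for all $s\ge2$, and let $0<\sigma_0\le\min(\sigma,1/2)$. Each term in the supremum is at most $Br^\sigma(r/s)^{1-\sigma_0}(n/r)^{1/s}$. For $n\le r$ use $r/s\le n$, and for $n>r$ use $1/s\le1-\sigma_0$. In both cases,
$$\Big\|\sum_{i\le n}\xi_i\Big\|_r\le CBr^\sigma n^{1-\sigma_0}.\tag{13}$$

Let $a_k(v)$ be the $k$th Taylor coefficient of $h_v$. Put $Y_1(w)=\varphi'(h_w)$, and for $k\ge2$ put
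$$Y_k(w)=\sum_{j\ge2}\frac{\varphi^{(j)}(h_w)}{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}a_{k_1}(w)\cdots a_{k_j}(w).$$
On the boundary set $Y_k=0$. Iterating eq. (1) gives $a_k=\mathbf 1_{k=1}+\sum_{\ell\ge1}D_\ell$, where
$$D_1(v)=\sum_wJ_wY_k(w),\qquad D_\ell(v)=\sum_wJ_w\varphi'(h_w)D_{\ell-1}(w),$$
and the sums run over the children of $v$.

Each $D_\ell$ has a symmetric law, and $J_w$ is independent of the branch below $w$. Replacing $\varphi'(h_w)$ by its upper bound $t$ therefore cannot decrease the average of a convex function of $D_\ell$. By induction on $\ell$, for the root of a branch,
$$\|D_\ell\|_r\le t^{\ell-1}\Big\|\sum_wJ_wY_k(w)\Big\|_r,\tag{14}$$
where the sum now has $d^\ell$ independent, identically distributed terms.

For $k=1$ we have $|Y_1|\le t$. Khintchine's inequality gives $\|D_\ell\|_r\le t^\ell\min(d^\ell,\sqrt{rd^\ell})$. Split the sum over $\ell$ at $d^\ell=r$ and use $t\sqrt d<1<dt$. This gives $\|a_1\|_r\le b_1r^\gamma$ for a constant $b_1$.

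Let $k\ge2$, and assume that $\|a_j\|_r\le b_j(rj)^{\gamma j}$ for all $j<k$ and $r\ge2$. On the real axis $|\varphi^{(j)}|/j!\le C_0^j$. Hölder's inequality with exponents $rk/k_i$ gives
$$\|Y_k\|_r\le B_k(rk)^{\gamma k},\qquad B_k=\sum_{j\ge2}C_0^j\sum_{k_1+\dots+k_j=k}b_{k_1}\cdots b_{k_j}.$$

Apply (13) and (14) with $\sigma=\gamma k$ and $\sigma_0=\min(2\gamma,1/2)$. Since $td^{1-\sigma_0}=d^{\gamma-\sigma_0}<1$, the sum over $\ell$ converges. We may therefore take $b_k=C_1B_k$, with $C_1$ independent of $k$.

The generating function $\mathcal B(x)=\sum_kb_kx^k$ solves
$$\mathcal B=b_1x+C_1\sum_{j\ge2}(C_0\mathcal B)^j.$$
By the implicit function theorem it is analytic at $0$, so $b_k\le C^k$.

The same use of Hölder's inequality shows that composition with $\varphi$ or $\tanh$ preserves the bound, with a larger $C$. This covers $h_0$ and $\langle S_0\rangle$. ∎

# Appendix B. Regular random graphs

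We use two known results.

- With probability tending to one, the adjacency matrix of a $c$-regular random graph with independent uniform signs has norm at most $2\sqrt d+o(1)$ [18].
- Suppose that the eigenvalues of the interaction matrix of an Ising model lie in an interval of length $\alpha<1$. Then, in any external field, the covariance matrix of the spins has norm at most $1/(1-\alpha)$. This is the Poincaré inequality of [17] applied to linear functions.

For $4\beta\sqrt d<1$, it follows that with probability tending to one, the model on every induced subgraph has covariance norm at most a constant $B$.

Delete $\lfloor N^{1/4}\rfloor$ fixed sites, and call the remaining graph $\Gamma'$. This changes $\log Z_N$ by $o(N)$. Take another site $o$, delete also its ball of radius $L$, and call the remainder $\Gamma''$.

With probability tending to one, the ball is a tree, and the edges leaving the ball and the deleted sites end at distinct sites of $\Gamma''$. The number $n$ of these endpoints tends to infinity. Permuting them preserves both this event and the uniform law of the graph. Hence, given $\Gamma''$ and its couplings, the $k=cd^L$ neighbors $v_1,\dots,v_k$ of the ball are a uniform sample from the $n$ endpoints.

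In the Gibbs measure of $\Gamma''$, every function $|\psi|\le1$ satisfies
$$\sum_v\mathrm{Cov}(\psi,S_v)^2\le B,$$
by the Cauchy–Schwarz inequality. Take for $\psi$ any product of spins among $S_{v_1},\dots,S_{v_{j-1}}$. Then $\mathrm{Cov}(\psi,S_{v_j})^2$ has mean at most $B/(n-k)$. So the joint law of the $k$ spins approaches the product of its marginals, in probability.

It follows that $\langle S_o\rangle$ in $\Gamma'$ differs by $o(1)$ from its value on a Cayley tree with boundary biases $J_wb_w$. The $b_w$ are independent of the couplings of that tree. Let $N\to\infty$ and then $L\to\infty$. By (9), the averaged magnetization of $\Gamma'$ converges to $m(H)$ for every $H$. Integration in $H$, with dominated convergence, completes the proof of Theorem 3. ∎

# References

[1] T. Obuchi, *Role of the Finite Replica Analysis in the Mean-Field Theory of Spin Glasses*, thesis, Tokyo Institute of Technology (2010), arXiv:1508.05225.

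[2] Y. Matsuda, M. Müller, H. Nishimori, T. Obuchi and A. Scardicchio, J. Phys. A **43** (2010) 285002, arXiv:1001.4873.

[3] C. N. Yang and T. D. Lee, Phys. Rev. **87** (1952) 404.

[4] R. B. Griffiths, Phys. Rev. Lett. **23** (1969) 17.

[5] C. Laumann, A. Scardicchio and S. L. Sondhi, Phys. Rev. E **77** (2008) 061139, arXiv:0712.3540.

[6] Y. Matsuda, H. Nishimori and K. Hukushima, J. Phys. A **41** (2008) 324012, arXiv:0712.4063.

[7] R. Bruinsma, Phys. Rev. B **30** (1984) 289.

[8] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, J. Stat. Phys. **93** (1998) 33.

[9] A. Sinclair, P. Srivastava and M. Thurley, J. Stat. Phys. **155** (2014) 666.

[10] H. Peters and G. Regts, Michigan Math. J. **68** (2019) 33; J. London Math. Soc. **101** (2020) 765.

[11] F. Bencs, P. Buys, L. Guerini and H. Peters, *Lee–Yang zeros of the antiferromagnetic Ising model*, arXiv:1907.07479.

[12] F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts, *On zeros and algorithms for disordered systems II*, arXiv:2610.40598.

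[13] E. Müller-Hartmann and J. Zittartz, Phys. Rev. Lett. **33** (1974) 893.

[14] J. Siciak, Ann. Polon. Math. **22** (1969) 145.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press (1995).

[16] R. Latała, Ann. Probab. **25** (1997) 1502.

[17] R. Eldan, F. Koehler and O. Zeitouni, Probab. Theory Relat. Fields **182** (2022) 1035.

[18] S. Mohanty, R. O'Donnell and P. Paredes, *Explicit near-Ramanujan graphs of every degree*, Proc. 52nd ACM STOC (2020) 510.
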